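# The price of the extreme barrier in derivative-free optimization with unrelaxable constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study black-box optimization with $m$ unrelaxable inequality constraints and compare two ways of treating them in a directional search: the extreme barrier and the logarithmic barrier. With uniformly random directions and $n\ge m+5$ variables, the worst-case cost of finding an $\epsilon$-KKT point with the extreme barrier is $\Theta(\epsilon^{-(m+2)})$. The lower bound holds for every stepsize rule and every forcing function, with or without extrapolation. With the logarithmic barrier, the same directions give $O(\epsilon^{-3})$ for every $m$. For the usual stepsize updates the gap is larger. When almost any linear function is minimized over a ball, direct search with random poll sets fails to approach the solution with probability one. The LTMADS and OrthoMADS polls leave an optimality gap above $(\log k)^{-b}$ at infinitely many iterations $k$, for every $b>2$.

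## 1. Introduction

Our subject is the problem
$$
\min f(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are smooth but only their values are available. The constraints are unrelaxable, so that no value is returned outside
$$
\mathcal F=\{x\in\mathbb R^n: g(x)\le0\}.
$$
Two merit functions are commonly used for such problems. The *extreme barrier* $f_{\mathcal F}$ equals $f$ on $\mathcal F$ and $+\infty$ elsewhere. The *logarithmic barrier* is
$$
P(x;\epsilon)=f(x)-\epsilon\sum_{i=1}^m\log[-g_i(x)].
$$

The extreme barrier is the basis of mesh adaptive direct search (MADS) [4, 1]. Its theory is asymptotic: limit points are stationary if the directions polled at unsuccessful iterations are suitably dense (see the survey [7]). For direct search, $O(\epsilon^{-2})$ bounds are known without constraints [16, 10] and with explicitly given linear constraints [11]. We know of no tight bound for the extreme barrier with black-box constraints.

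Brilli, Liuzzi and Lucidi [6] introduced a derivative-free method based on $P$. They argued that the extreme barrier can make a problem impractical to solve, or leave the iterates far from a solution. The experiments in [5] support this view, and the logarithmic barrier has since been added to MADS [3]. The convergence theorems for the two approaches, however, do not show that either is faster.

We prove that the claim of [6] is correct, and we quantify it.

* **Each constraint costs a factor $1/\epsilon$.** With random directions, the extreme barrier requires $\Omega(\epsilon^{-(m+2)})$ iterations, even if the stepsizes are chosen with full knowledge of the problem. This order is attained (Theorems 3.2 and 3.3). With the logarithmic barrier the exponent is at most $3$ (Theorem 4.1).
* **The loss also occurs on ordinary problems.** It appears near any nondegenerate solution with at most $n-2$ active constraints (Theorem 3.4). On a fixed convex problem it appears from every starting point (Theorem 5.2).
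* **The standard stepsize updates are much worse.** Consider a linear function on a ball. Random polling almost surely fails, for any number of directions and any expansion factor $2^J$. The LTMADS and OrthoMADS polls need $\exp(\epsilon^{-1/2+o(1)})$ evaluations to reach an optimality gap $\epsilon$, along a sequence of tolerances tending to zero (Theorem 5.4).

It is classical that the cone of feasible descent directions can be narrow at a boundary point [14]. That fact alone gives no lower bound from an interior point, where about half of all short steps are feasible and improving. We show that accepting such steps uses up the distance to the boundary, and that no stepsize rule can prevent this.

The closest earlier observations concern the collapse of the stepsize. Arnold and Brauer [2] studied it for an evolution strategy with one linear constraint. Huang and Zhang [13] proved nonconvergence of unconstrained probabilistic direct search when too few directions are polled. The exponent $3$ for the logarithmic barrier is known for gradient and finite-difference methods [12, 15], and Theorem 4.1 adapts that analysis to direct search.

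Section 2 fixes the notation. Sections 3 and 4 treat the extreme and the logarithmic barrier, respectively. Section 5 studies the asymptotic behavior on a fixed problem, and Section 6 discusses the scope of the results. Two technical propositions are proved in Appendix A.

## 2. Notation and preliminary results

We write $\|\cdot\|$ for the Euclidean norm, $e^i$ for the coordinate vectors, $\mathbf 1$ for the vector of ones, and $\sigma$ for the uniform probability measure on the unit sphere of $\mathbb R^n$. The expectation conditional on everything determined before the directions of iteration $k$ are drawn is $\mathbb E_k$. The letters $c$ and $C$ denote positive constants, independent of $\epsilon$ and $k$, whose values may change from line to line.

**Definition 2.1 ($\epsilon$-KKT point).** A point $x\in\mathcal F$ is an $\epsilon$-KKT point if, for some $\lambda\ge0$,
$$
\Big\|\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla g_i(x)\Big\|\le\epsilon,\qquad -\lambda_ig_i(x)\le\epsilon,\quad i=1,\dots,m .
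$$

**Definition 2.2 (problem class).** Let $M\ge1$. Problem (1), with starting point $x_0$, belongs to $\mathcal P(M)$ if:

(a) the gradients of $f$ and of the $g_i$ are $M$-Lipschitz, and $\|\nabla g_i\|\le M$ and $g_i\ge-M$ on $\mathcal F$;

(b) $g_i(x_0)\le-1/M$ for all $i$, $f(x_0)-\inf_{\mathcal F}f\le M$, and $\|\nabla f\|\le M$ on $\{x\in\mathcal F:f(x)\le f(x_0)+1\}$;

(c) for each $x\in\mathcal F$ there is $u$ with $\|u\|\le1$ such that $\nabla g_i(x)^Tu\le-1/M$ whenever $g_i(x)\ge-1/M$.

Condition (c) is a uniform Mangasarian–Fromovitz constraint qualification. We also use two standard facts.

**Proposition 2.3.** Let $d$ have law $\sigma$.

(i) For $r\le n-2$, the first $r$ coordinates of $d$ have a density proportional to $(1-\|z\|^2)^{(n-r-2)/2}$ on the unit ball of $\mathbb R^r$. For $r=n-2$ they are therefore uniform in that ball.

(ii) For every unit vector $v$, the probability that $v^Td\ge n^{-1/2}$ is at least $1/(2n)$.

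## 3. Minimization of the extreme barrier function

We analyze the following general scheme.

> **Algorithm EB.**
>
> **Data.** $x_0\in\mathcal F$, an integer $p\ge1$, $\delta\in(0,1)$, $\Gamma\ge1$.
>
> **For** $k=0,1,2,\dots$ **do**
>
> **Step 1.** Choose $\alpha_k>0$, a set of steps $T_k\subseteq\{\alpha_k\delta^i:i\in\mathbb Z\}$, and a function $\rho_k:T_k\to[0,\infty)$. A pair $(t,d)$ with $t\in T_k$ is *successful* if $f_{\mathcal F}(x_k+td)<f(x_k)-\rho_k(t)$.
>
> **Step 2.** Draw $d_k^1,\dots,d_k^p$, each with conditional law $\sigma$. Their joint law is arbitrary.
>
> **Step 3.** Either select a successful pair $(t_k,d_k^j)$ and set $x_{k+1}=x_k+t_kd_k^j$, or set $t_k=0$ and $x_{k+1}=x_k$. The choice must satisfy
> $$t_k\ge t/\Gamma\quad\text{whenever }(t,d_k^1)\text{ is successful.} \tag{2}$$
>
> **Endfor**

The choices in Step 1 are unrestricted. They may depend on the whole history, on $\epsilon$, and on the problem itself. Condition (2) says that the method does try to minimize $f_{\mathcal F}$: it cannot discard an acceptable step in favor of a much shorter one.

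With $T_k=\{\alpha_k\}$ we obtain opportunistic or complete polling, with simple or sufficient decrease. The poll set may consist of independent directions, of opposite pairs, or of a random orthonormal basis and its negative.

Linesearch methods are also covered. On a convex problem with $\rho_k(t)=\gamma t^2$, the successful steps along a ray form an interval starting at zero. The Expansion Step of [6] multiplies a successful step by $1/\delta$ for as long as it remains successful, so it satisfies (2) with $\Gamma=1$. So does backtracking to the first success. If $\rho_k>0$, a nonstrict inequality in Step 1 changes nothing below.

We count iterations, each of which costs at least one evaluation.

### 3.1. Complexity analysis

Fix $\theta>0$ and an iteration $k$. We call a successful pair $(t,d)$ *flat* if $f(x_k+td)>f(x_k)-4\theta t$, and we put
$$
q(t)=\sigma\{d:(t,d)\text{ is successful}\},\qquad q^\flat(t)=\sigma\{d:(t,d)\text{ is flat}\},
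$$
$$
\eta=\frac{1-\delta}{2p\Gamma},\qquad \mathcal B_k=\{t\in T_k:q^\flat(t)>\eta\, q(t)\}.
$$
If $t\in\mathcal B_k$, then a flat pair exists, so $\rho_k(t)<4\theta t$. Hence
$$
t\in\mathcal B_k,\quad f_{\mathcal F}(x_k+td)\le f(x_k)-4\theta t\quad\Longrightarrow\quad (t,d)\text{ is successful.} \tag{3}
$$

The first result says that, apart from the steps in $\mathcal B_k$, the method cannot travel without descending at an average slope of at least $2\theta$.

**Proposition 3.1.** If $\{x\in\mathcal F:f(x)\le f(x_0)\}$ is bounded, then
$$
2\theta\,\mathbb E_k[t_k]\le \mathbb E_k[f(x_k)-f(x_{k+1})]+4p\theta\sum_{t\in\mathcal B_k}t\,q(t).
$$

*Proof.* By (2), the successful steps along $d_k^1$ are at most $\Gamma t_k$. They belong to a geometric progression, so their sum is at most $\Gamma t_k/(1-\delta)$. Taking expectations gives
$$
\sum_{t\in T_k}t\,q(t)\le\frac{\Gamma}{1-\delta}\,\mathbb E_k[t_k]<\infty .
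$$
A union bound over the steps and the $p$ directions now yields
$$
\mathbb E_k[t_k;\ \text{the selected pair is flat}]\le p\sum_{t\in T_k}t\,q^\flat(t)\le\tfrac12\mathbb E_k[t_k]+p\sum_{t\in\mathcal B_k}t\,q(t).
$$
The objective never increases, and it decreases by at least $4\theta t_k$ if the selected pair is not flat. The assertion follows. ∎

We write $\Lambda_N=\sum_{k<N}t_k$ for the length of the path up to $x_N$.

**Theorem 3.2.** Let $m\ge1$ and $n\ge m+5$. There are $M=M(m)$ and $c,\epsilon_0>0$, the latter two depending only on $n,m,p,\delta,\Gamma$, with the following property. For each $\epsilon\le\epsilon_0$, the class $\mathcal P(M)$ contains a problem with convex objective and polyhedral feasible set on which every instance of Algorithm EB, with probability at least $1/2$, produces no $\epsilon$-KKT iterate in its first $c\,\epsilon^{-(m+2)}$ iterations.

*Proof.* Put $\theta=2\epsilon$. Write $x=(s,u,y)\in\mathbb R^m\times\mathbb R^{n-m-2}\times\mathbb R^2$ and $z=(s,u)$, and define
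$$
f(x)=\sum_{i=1}^m s_i+\|u\|^2+\theta\sqrt{1+\|y\|^2},\qquad g_i(x)=-\tanh s_i .
$$
Thus $\mathcal F=\{s\ge0\}$. Start from $s=\mathbf 1$, $u=0$ and $\|y\|=1+4m/\theta$. For $\theta\le1$ we have $f(x_0)\le5m+2$ and $f\ge0$ on $\mathcal F$. The problem belongs to $\mathcal P(M)$ for some $M=M(m)$, with the direction $(\mathbf 1/\sqrt m,0,0)$ in condition (c).

The constraints do not involve $y$, so every $\epsilon$-KKT point has $\|y\|<1$. Reaching such a point by iteration $N$ therefore requires $\Lambda_N>4m/\theta$.

Let $H(z)=\|s\|_1+\|u\|^2$ for $s\ge0$, and $H(z)=+\infty$ otherwise. Then $f_{\mathcal F}$ is the sum of the convex function $H$ and a $\theta$-Lipschitz function of $y$. Fix an iteration, with current value $z$, and fix $t\in\mathcal B_k$. By Proposition 2.3(i), the component $z'=(s',u')$ of a random trial point is uniform in the ball of radius $t$ about $z$. Set
$$
\Delta=H(z)-\min_{\|z'-z\|\le t}H(z'),\qquad \Phi(a)=\Pr\{H(z')\le H(z)-\Delta+a\}.
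$$

We first show that $\Delta$ is small. Contracting toward a minimizer of $H$ in the ball gives, by convexity,
$$
\Phi(a)\ge(a/b)^{n-2}\,\Phi(b),\qquad 0<a\le b .
$$
A flat pair satisfies $H(z)-5\theta t<H(z')\le H(z)+\theta t$. By (3), every pair with $H(z')\le H(z)-5\theta t$ is successful. Hence, if $\Delta>5\theta t$,
$$
q^\flat(t)\le\Phi(\Delta+\theta t)-\Phi(\Delta-5\theta t)\le\left[\Big(\frac{\Delta+\theta t}{\Delta-5\theta t}\Big)^{n-2}-1\right]q(t).
$$
Choose $K>5$ with $((K+1)/(K-5))^{n-2}\le1+\eta$. Since $t\in\mathcal B_k$, we must have
$$
\Delta<K\theta t . \tag{4}
$$

Next we bound $q(t)$. Take $\epsilon_0$ so small that $(K+1)\theta<1/2$. Moving $s$ toward the origin by a length $r\le\|s\|$ decreases $H$ by at least $r$. So (4) gives $\min\{\|s\|,t\}<K\theta t$, and hence $\|s\|<K\theta t$.

Let $z'$ come from a successful direction $d=(d_s,d_u,d_y)$. The midpoint of $z$ and $z'$ lies within $t/2$ of $z$, and its $H$-value is at most $H(z)+\theta t/2-\|u'-u\|^2/4$. We may move its $s$-component toward the origin by up to $t/2$ without leaving the ball. Therefore
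$$
\tfrac12\min\{\|s+s'\|,t\}+\tfrac14\|u'-u\|^2\le\Delta+\tfrac12\theta t\le(K+1)\theta t .
$$
It follows that $\|d_s\|\le4(K+1)\theta$ and $\|d_u\|^2\le4(K+1)\theta/t$. Since $u$ has at least three components,
$$
q(t)\le C\theta^m\min\{1,(\theta/t)^{3/2}\}.
$$
Summing the two geometric series, over $t\le\theta$ and over $t>\theta$, we obtain
$$
\sum_{t\in\mathcal B_k}t\,q(t)\le C\theta^{m+1}.
$$

Finally, $H\ge0$ and the initial value of $H$ is $m$, so $f(x_0)-f(x_N)\le m+\theta\Lambda_N$. Summing the inequality of Proposition 3.1 over $k<N$ gives
$$
\theta\,\mathbb E[\Lambda_N]\le m+CN\theta^{m+2}.
$$
For $N\le m\theta^{-(m+2)}/C$, Markov's inequality yields $\Pr\{\Lambda_N>4m/\theta\}\le1/2$. ∎

The proof remains valid if $H(z)=\|s\|_1+\|u\|^2$ on the whole space. The merit function is then the $\ell_1$ exact penalty, with weight $2$, for the constraints $-s\le0$. Random directions are thus equally slow on a nonsmooth exact penalty of the kind used in [8].

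The exponent $m+2$ is attained by the simplest instance of the scheme.

**Theorem 3.3.** There is $a=a(n,m,M)>0$ such that Algorithm EB with $p=1$, $T_k=\{a\epsilon\}$ and $\rho_k=0$ reaches an $\epsilon$-KKT point of any problem in $\mathcal P(M)$ in $O(\epsilon^{-(m+2)})$ expected evaluations.

*Proof.* Let $\epsilon\le1$, and suppose that $x=x_k$ is not an $\epsilon$-KKT point. Put $I=\{i:g_i(x)\ge-\epsilon/M^2\}$. Let $r=\nabla f(x)+\sum_{i\in I}\lambda_i\nabla g_i(x)$ have minimum norm over $\lambda\ge0$.

The sum in $r$ is the projection of $-\nabla f(x)$ onto a convex cone, so its norm is at most $M$. Multiplying it by the vector $u$ of Definition 2.2(c) gives $\sum_i\lambda_i\le M^2$. Thus $-\lambda_ig_i(x)\le\epsilon$ for all $i$, and consequently $\|r\|>\epsilon$.

The projection also gives $\nabla f(x)^Tr=\|r\|^2$ and $\nabla g_i(x)^Tr\ge0$ for $i\in I$. Hence the vector
$$
v=-\frac r{\|r\|}+\frac{\epsilon}{2M}\,u
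$$
has norm at most $3/2$, and its inner product with each of $\nabla f(x)$ and $\nabla g_i(x)$, $i\in I$, is at most $-\epsilon/(2M^2)$.

Let $E$ be the span of these gradients, so that $\dim E\le m+1$. On the unit sphere of $E$, the same inner products are at most $-c\epsilon$ throughout a cap of radius $c\epsilon$ about the normalized projection of $v$. The projection of $d_k^1$ onto $E$ has a uniformly distributed direction, independent of its length. That length is at least $n^{-1/2}$ with probability at least $1/(2n)$. Therefore, with probability at least $c\epsilon^m$, all the inner products with $d_k^1$ are at most $-a_1\epsilon$, where $a_1=a_1(n,M)>0$.

Take $a=\min\{a_1/M,\,1/(2M^3)\}$. On this event, the step decreases $f$ and each $g_i$, $i\in I$, by at least $aa_1\epsilon^2/2$. It changes the other constraints by at most $2Ma\epsilon\le\epsilon/M^2$, so it is accepted. The expected decrease per iteration is thus at least $c\epsilon^{m+2}$ until an $\epsilon$-KKT point is reached. The total decrease is at most $M$. ∎

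The problem in Theorem 3.2 depends on $\epsilon$. The same obstruction is present near a nondegenerate solution of a fixed problem.

**Theorem 3.4.** Let $f$ and $g$ have Lipschitz gradients. Let $x^\star$ be a KKT point with $m_\star$ active constraints, $1\le m_\star\le n-2$, whose gradients are linearly independent and whose multipliers are positive. Assume that $f(x)-f(x^\star)\ge\mu\|x-x^\star\|^2$ on $\mathcal F$ for some $\mu>0$.

For every $K_0>0$ there are $c,\epsilon_0>0$ such that the following holds. If $x_0\in\mathcal F$ satisfies
$$
0<\epsilon:=\|x_0-x^\star\|\le\epsilon_0,\qquad f(x_0)-f(x^\star)\le K_0\epsilon^2,
$$
then, with probability at least $1/2$, Algorithm EB has $\|x_k-x^\star\|\ge\epsilon/2$ for all $k\le c\,\epsilon^{-m_\star}$.

*Proof.* All iterates lie within $R=\epsilon\sqrt{K_0/\mu}$ of $x^\star$, so no step longer than $2R$ is successful. By Proposition A.1, we can take $\theta=K_1\epsilon$, with a constant $K_1\ge4K_0$, such that $q(t)\le C\theta^{m_\star}$ for all $t\in\mathcal B_k$. Hence $\sum_{t\in\mathcal B_k}t\,q(t)\le C\epsilon^{m_\star+1}$. Proposition 3.1 gives
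$$
\mathbb E[\Lambda_N]\le\frac{K_0\epsilon^2}{2\theta}+CN\epsilon^{m_\star+1}\le\frac\epsilon4
$$
for $N\le c\epsilon^{-m_\star}$. Markov's inequality completes the proof. ∎

For large $K_0$, the condition on $x_0$ holds at all feasible points near $x^\star$ whose slacks in the active constraints are at most $\|x_0-x^\star\|^2$.

## 4. Minimization of the logarithmic barrier function

We now keep the directions and change the merit function. Let $g_{\min}(x)=\min_i|g_i(x)|$.

> **Algorithm LB.**
>
> **Data.** $x_0$ with $g(x_0)<0$, $\epsilon>0$, $a>0$, $\kappa\in(0,1)$, an integer $p\ge1$.
>
> **For** $k=0,1,2,\dots$ **do**
>
> **Step 1.** Set $\alpha_k=a\min\{\epsilon^2,g_{\min}(x_k)\}$.
>
> **Step 2.** Generate a set $D_k$ of at most $p$ unit vectors such that, for each unit vector $v$, the event $\max_{d\in D_k}v^Td\ge\kappa$ has conditional probability at least $\kappa$.
>
> **Step 3.** Let $x_{k+1}$ minimize $P(\cdot\,;\epsilon)$ over $\{x_k\}\cup(x_k+\alpha_kD_k)$.
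>
> **Endfor**

A single direction with law $\sigma$ is admissible in Step 2, by Proposition 2.3(ii). So is any orthonormal basis together with its negative.

### 4.1. Complexity analysis

**Theorem 4.1.** Fix a sufficiently small $a=a(m,M,\kappa)$. For every problem in $\mathcal P(M)$ and all sufficiently small $\epsilon$, Algorithm LB reaches an $\epsilon$-KKT point in $O(\epsilon^{-3})$ expected evaluations. All its trial points are strictly feasible.

*Proof.* Let $\epsilon\le1$ and $2\epsilon m\log M\le1$. Since $P$ does not increase, $f(x_k)\le f(x_0)+1$, and the total decrease of $P$ is at most $M+1$.

Write $x=x_k$, $\alpha=\alpha_k$, $\gamma=g_{\min}(x)$ and $G=\|\nabla P(x;\epsilon)\|$. If $a\le1/(4M)$, each $g_i$ changes by at most $2M\alpha\le\gamma/2$ along a trial step. This gives strict feasibility. It also gives, for unit vectors $d$,
$$
P(x+\alpha d;\epsilon)\le P(x;\epsilon)+\alpha\nabla P(x;\epsilon)^Td+C\alpha^2(1+\epsilon/\gamma^2). \tag{5}
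$$

If $G\le\epsilon$, then $x$ is an $\epsilon$-KKT point with $\lambda_i=\epsilon/|g_i(x)|$. Assume therefore that $G>\epsilon$. When $\gamma\le1/M$, Definition 2.2(c) yields
$$
G\ge-\nabla P(x;\epsilon)^Tu\ge\frac{\epsilon}{M\gamma}-M-mM^2 .
$$
Hence there is $b=b(m,M)\in(0,1/M]$ such that $G\ge\epsilon/(2M\gamma)$ whenever $\gamma\le b\epsilon$. There are two cases.

(i) If $\gamma>b\epsilon$, then $\alpha(1+\epsilon/\gamma^2)\le Ca\epsilon\le CaG$ and $\alpha G\ge ab\epsilon^3$.

(ii) If $\gamma\le b\epsilon$, then $\alpha(1+\epsilon/\gamma^2)\le2a\epsilon/\gamma\le4MaG$ and $\alpha G\ge a\epsilon^3/(2M)$.

With conditional probability at least $\kappa$, some $d\in D_k$ satisfies $\nabla P(x;\epsilon)^Td\le-\kappa G$. For small $a$, inequality (5) then gives a decrease of at least $\kappa\alpha G/2\ge c\epsilon^3$. The bound on the total decrease proves the assertion. ∎

## 5. Asymptotic behavior on a fixed problem

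Split $x$ into $m$ blocks $x^1,\dots,x^m$, each of dimension at least two. For a unit vector $\xi$ with nonzero blocks, consider
$$
\min\ \xi^Tx\quad\text{s.t.}\quad\|x^i\|^2\le1,\quad i=1,\dots,m. \tag{6}
$$
For $m=1$ this is the form of the hypersphere test problem of [4]. The solution has blocks $x^{\star i}=-\xi^i/\|\xi^i\|$, and
$$
f(x)-f(x^\star)=\sum_{i=1}^m\|\xi^i\|\Big(S^i(x)+\tfrac12\|x^i-x^{\star i}\|^2\Big),\qquad S^i(x)=\tfrac12(1-\|x^i\|^2). \tag{7}
$$
We write $e_k=f(x_k)-f(x^\star)$ and $r_k=\|x_k-x^\star\|$. The starting point is any feasible point chosen independently of $\xi$.

By convexity, an $\epsilon$-KKT point of (6) has an optimality gap of order at most $\epsilon$. From a strictly feasible start, Algorithm LB thus attains a gap $\epsilon$ in $O(\epsilon^{-3})$ expected evaluations, for every $m$.

For the extreme barrier, we first exclude a very fast approach to $x^\star$. The idea of counting sign patterns to limit comparison-based methods is taken from [9].

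**Proposition 5.1.** Suppose that, once the random choices of a method are fixed, $x_k$ depends on $\xi$ only through the signs of $O(k^4)$ linear forms that do not depend on $\xi$. Then, for $\sigma$-almost every $\xi$, almost surely $r_k>k^{-(4n+2)}$ for all large $k$.

*Proof.* The forms have $O(k^{4n})$ sign patterns on $\mathbb R^n$, so $x_k$ takes $O(k^{4n})$ values as $\xi$ varies. Under $\sigma$, the block $x^{\star1}$ is uniform on a sphere of positive dimension. It therefore lies within distance $r$ of a given point with probability at most $Cr$. Hence $\sigma\{\xi:r_k\le k^{-(4n+2)}\}=O(k^{-2})$. The Borel–Cantelli lemma and Fubini's theorem give the result. ∎

### 5.1. Linesearch methods

Consider the following instance of Algorithm EB, with $p=2$ and $\Gamma=1$. Draw $d_k$ with law $\sigma$, and reverse it if $\xi^Td_k>0$. Then take the longest feasible step in $\{2^i:i\in\mathbb Z\}$, or no step if there is none.

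**Theorem 5.2.** Let $n\ge m+2$. For almost every $\xi$, this method almost surely satisfies
$$
\limsup_{k\to\infty}k^{1/m}\,\|x_k-x^\star\|>0 .
$$

*Proof.* Let $\Omega$ be the event $\{k^{1/m}r_k\to0\}$. Proposition 5.1 applies to the method. By (7), Theorem 3.4 applies to the problem with $m_\star=m$, and we take $K_0=1$.

Suppose that $e_k\le r_k^2$ and $0<r_k\le\epsilon_0$. By Theorem 3.4, with conditional probability at least $1/2$ some $j\ge k$ satisfies $j^{1/m}r_j\ge c$. If this situation occurs infinitely often, Lévy's zero–one law gives $\limsup_j j^{1/m}r_j\ge c$ almost surely. So, almost surely on $\Omega$, we have $e_k>r_k^2$ for all large $k$.

Now suppose that $e_k>r_k^2$ and $r_k\le\beta/2$, where $\beta=\min_i\|\xi^i\|/(8m)$. By (7), some block $i$ has $S^i(x_k)\ge e_k/(2m)$. The unit vectors with
$$
(x^{\star i})^Td^i>\tfrac12,\qquad -2\beta<(x^{\star l})^Td^l<-\beta\quad(l\ne i)
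$$
form a nonempty open subset of the sphere, on which $\xi^Td\le-\|\xi^i\|/4$.

Along such a direction, every step $t\le e_k/(2m)$ is feasible. For block $i$ this follows from $1-\|x_k^i\|\ge S^i(x_k)$. For $l\neq i$ we have $t\le r_k\le\beta$, and so
$$
\|x_k^l+td^l\|^2\le1+2t(r_k-\beta)+t^2\le1 .
$$
Thus $e_{k+1}\le(1-c)e_k$ with conditional probability at least $c$.

By the strong law for bounded martingale differences, $e_k$ decays exponentially almost surely on $\Omega$. By (7), so does $r_k$. Proposition 5.1 then shows that $\Omega$ has probability zero. ∎

### 5.2. Polling methods

We turn to the usual stepsize update and take $m=1$, so that $\mathcal F$ is the unit ball.

> **Algorithm POLL.**
>
> **Data.** $x_0\in\mathcal F$, $\ell_0=0$, $\ell_{\min}\in\{0,-\infty\}$, integers $J,p\ge1$, $B\ge1$.
>
> **For** $k=0,1,2,\dots$ **do**
>
> **Step 1.** Set $\alpha_k=2^{-\ell_k}$. Generate a positive spanning set $D_k$ of at most $p$ vectors with norms in $[1/B,B]$.
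>
> **Step 2.** If $f_{\mathcal F}(x_k+\alpha_kd)<f(x_k)$ for some $d\in D_k$, move to the first or to the best such point, and set $\ell_{k+1}=\max\{\ell_k-J,\ell_{\min}\}$.
>
> **Step 3.** Otherwise, set $x_{k+1}=x_k$ and $\ell_{k+1}=\ell_k+1$.
>
> **Endfor**

The polling order may depend on earlier successes and failures. We consider three choices of $D_k$:

* *random polling*, where the sets $D_k$ are independent and each of their vectors has law $\sigma$;
* the poll of LTMADS [4], with $2n$ directions;
* the poll of OrthoMADS [1].

The two MADS variants attach certain directions to each level $\ell$ and reuse them. This is how they obtain density along the unsuccessful iterations. Proposition A.2 shows that all three choices satisfy the following assumption.

**Assumption 5.3.**

(a) Once the random choices are fixed, $D_0\cup\dots\cup D_k$ lies in a set of $O(k^2)$ vectors that does not depend on $\xi$.

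(b) Each level $\ell\ge0$ has a possibly empty set of at most $p$ *stored* vectors. They do not depend on $\xi$ and are regarded as known at time zero. Each vector of $D_k$ is designated either as a stored vector of level $\ell_k$ or as *fresh*.

(c) For almost every $\xi$ there are an integer $W\ge1$ and $\omega_0\in(0,1]$ such that
$$
\mathbb E_k\big[2^{(J+1)N_k}\big]\le\tfrac34\,2^W\qquad\text{for all }k .
$$
Here $N_k$ counts the iterations among $k,\dots,k+W-1$ that have a fresh vector $d$ with $|\xi^Td|<\omega_0$.

**Theorem 5.4.** Let Assumption 5.3 hold. For almost every $\xi$, Algorithm POLL almost surely has the following properties.

(i) If there are no stored vectors, as in random polling, then $\lim_ke_k>0$. In particular, no limit point is a KKT point.

(ii) In all cases, including LTMADS and OrthoMADS, for every $b>2$ we have $e_k>(\log k)^{-b}$ for infinitely many $k$.

*Proof.* Write $S_k=S^1(x_k)$. We first show that
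$$
S_k\le2B\alpha_k\qquad\text{for all }k. \tag{8}
$$
This is clear whenever $\alpha_k=1$. At a failure, $D_k$ contains a descent direction, and its trial point must be infeasible. Hence $S_k\le1-\|x_k\|\le B\alpha_k=2B\alpha_{k+1}$. At a success, $S_k$ grows by at most $B\alpha_k$, while the stepsize at least doubles or becomes $1$. This proves (8). The stepsizes are also bounded, since a success requires $\alpha_k\le2B$.

Put $Q=2^{(J+1)W}$. Fix $k$ and $L\in(0,\infty]$. Let $\omega\in(0,\omega_0]$ be a lower bound on $|\xi^Td|$ for the stored vectors of levels up to $L+W$, and set
$$
\kappa=\frac{\omega}{2Q^2},\qquad r=\frac{\kappa}{8WBQ},\qquad V_j=S_j+\kappa\alpha_j .
$$
Suppose that
$$
e_k\le r^2/2 . \tag{9}
$$
Then all later iterates lie within $r$ of $x^\star$. By (7), a success along $d$ at an iteration $i\ge k$ satisfies
$$
S_{i+1}-S_i\le\alpha_i(-|\xi^Td|+Br). \tag{10}
$$

Consider the $W$ iterations starting at some $j\ge k$. During them the stepsize stays in $[\alpha_j/Q,\,Q\alpha_j]$. Assume first that $\ell_j\le L$. There are two possibilities.

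* Some success has $|\xi^Td|\ge\omega$. Then (10) gives
$$
V_{j+W}-V_j\le(WBQr-\omega/Q+\kappa Q)\alpha_j\le(\kappa/8-\kappa)\alpha_j .
$$
* Every success has $|\xi^Td|<\omega$, and so uses a fresh vector. Then there are at most $N_j$ successes, and $\alpha_{j+W}\le2^{(J+1)N_j-W}\alpha_j$.

In both cases,
$$
V_{j+W}-V_j\le\kappa\alpha_j\Big(\tfrac18+2^{(J+1)N_j-W}-1\Big).
$$
By Assumption 5.3(c), the right side has conditional expectation at most $-\kappa\alpha_j/8$. By (8), $V_j\le3B\alpha_j$. If instead $\ell_j>L$, then (8) gives $V_{j+W}\le3BQ\,2^{-L}$. Altogether,
$$
\mathbb E_j[V_{j+W}]\le\Big(1-\frac{\kappa}{24B}\Big)V_j+3BQ\,2^{-L}.
$$
Iterating this inequality and using $\alpha_j\le V_j/\kappa$, we find that (9) implies
$$
\mathbb E_k\Big[\sum_{j=2k}^{4k-1}\alpha_j\Big]\le\frac{Ck}{\kappa^2}\big(e^{-c\kappa k}+2^{-L}\big). \tag{11}
$$

For (i), take $L=\infty$ and $\omega=\omega_0$. If $e_k\to0$, then (9) holds for all large $k$.

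For (ii), it suffices to treat rational $b$. Choose $a>1$ with $a^2<b/2$. For a stored vector $d$ of level $\ell$,
$$
\sigma\{\xi:|\xi^Td|<(\ell+1)^{-a}\}\le C(\ell+1)^{-a},
$$
and these bounds are summable over $\ell$. So, for almost every $\xi$, almost surely there is $\omega_1>0$, known at time zero, such that $|\xi^Td|\ge\omega_1(\ell+1)^{-a}$ for all levels $\ell$ and their stored vectors $d$. Take
$$
L=(\log k)^a,\qquad \omega=\min\{\omega_0,\ \omega_1(L+W+1)^{-a}\}.
$$
Then $\kappa$ and $r$ are of order $(\log k)^{-a^2}$. If $e_k\le(\log k)^{-b}$ for all large $k$, then (9) again holds for all large $k$.

In both cases the right side of (11) decays faster than every power of $k$. Apply Markov's inequality and the Borel–Cantelli lemma, conditionally on the stored vectors. Almost surely, for every integer $A\ge1$, we have $\sum_{j=2k}^{4k-1}\alpha_j\le k^{-A}$ for all large $k$ at which (9) holds.

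If the relevant conclusion of the theorem fails, then (9) holds for all large $k$ and $x_k\to x^\star$. Therefore
$$
r_{2k}\le B\sum_{i\ge0}(2^ik)^{-A}\le2Bk^{-A}
$$
for every $A$ and all large $k$. On the other hand, $x_k$ depends on $\xi$ only through the signs of $\xi^Td$ and $\xi^T(d-d')$, with $d,d'$ in the set of Assumption 5.3(a). By Proposition 5.1, this rate of convergence has probability zero. ∎

Part (i) is consistent with the known convergence theorems, which assume density along the *unsuccessful* iterations. Independent random directions need not provide it. Part (ii) shows that the device by which MADS provides it leaves a rate that is logarithmic at best.

## 6. Concluding remarks

For directional search, the choice of barrier determines the order of the complexity. With the extreme barrier and random directions, the optimal worst-case exponent is $m+2$ when $n\ge m+5$. With the standard stepsize update, one smooth constraint is enough to rule out every polynomial rate. With the logarithmic barrier, the exponent is at most $3$ for any number of constraints. The constants in all these bounds may depend on $n$ and $m$.

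The lower bounds concern the schemes stated above. They do not cover model-based search steps, such as those enabled by default in NOMAD, or methods that learn the directions tangent to the constraints. They show that the extreme barrier needs some such additional mechanism to be efficient. We leave open the exact exponent for $n<m+5$, and the extension of Theorem 3.2 to deterministic dense sequences of directions.

## Appendix A. Technical results

**Proposition A.1.** In the setting of Theorem 3.4, let $\theta=K_1\epsilon$, where $K_1$ is a sufficiently large constant. For small $\epsilon$, every $t\in\mathcal B_k$ satisfies $q(t)\le C\theta^{m_\star}$.

*Proof.* Write $m$ for $m_\star$. Let $s(x)\in\mathbb R^m$ have components $-\lambda_i^\star g_i(x)$, taken over the active constraints, and let $A$ be its Jacobian at $x^\star$. Then $A$ has full row rank and $\nabla f(x^\star)=A^T\mathbf 1$.

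Put $x=x_k$. Recall that $\|x-x^\star\|\le R$ and $t\le2R$, where $R=O(\epsilon)$. For large $K_1$ and every unit vector $d$, Lipschitz continuity of the gradients gives, with $v=Ad$,
$$
\|s(x+td)-s(x)-tv\|_\infty\le\theta t,\qquad|f(x+td)-f(x)-t\,\mathbf 1^Tv|\le\theta t. \tag{12}
$$
For small $\epsilon$, the inactive constraints hold at all these points. By Proposition 2.3(i), the density of $v$ is bounded above, and it is bounded away from zero near the origin.

Let $S=\mathbf 1^Ts(x)$ and $w=\min\{1,S/t\}$. By (12), a successful pair satisfies
$$
v_i\ge-s_i(x)/t-\theta\quad\text{for all }i,\qquad\mathbf 1^Tv\le\theta .
$$
Since $v$ is also bounded, each of its coordinates is confined to an interval of length $C(w+\theta)$. A flat pair satisfies in addition $\mathbf 1^Tv\ge-5\theta$. Therefore
$$
q(t)\le C(w+\theta)^m,\qquad q^\flat(t)\le C\theta(w+\theta)^{m-1}. \tag{13}
$$

Suppose that $w\ge K\theta$, and number the constraints so that $s_1(x)\ge S/m$. For a small constant $\beta\le1/(4m)$, the box
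$$
-2\beta w\le v_1\le-\beta w,\qquad\frac{\beta w}{4m}\le v_i\le\frac{\beta w}{2m}\quad(i\ge2)
$$
has probability at least $cw^m$. If $K$ is large, (12) shows that every corresponding trial point is feasible and decreases $f$ by at least $(\beta w/2-\theta)t\ge4\theta t$. By (3), $q(t)\ge cw^m$.

Together with (13), this gives $q^\flat(t)/q(t)\le C/K$. For large $K$ this contradicts $t\in\mathcal B_k$. Hence $w<K\theta$, and the first inequality in (13) proves the assertion. ∎

**Proposition A.2.** Random polling, LTMADS and OrthoMADS satisfy Assumption 5.3.

*Proof.* We may assume that the components of $\xi$ are linearly independent over the rationals. Then $\xi^Td\ne0$ for every nonzero rational vector $d$.

*Random polling.* All vectors are fresh, and (a) is immediate. For small $\omega_0$, the probability that some $d\in D_k$ has $|\xi^Td|<\omega_0$ is at most $2^{-(J+2)}$. This gives (c) with $W=1$.

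*LTMADS.* In the construction of [4], $J=1$ and $\ell_{\min}=0$. After scaling, $D_k$ consists of $n$ independent vectors of maximum norm one and their negatives. One of them, $2^{-\ell}b(\ell)$, is generated once for each level $\ell$. It and its negative are the stored vectors.

The other vectors are drawn anew at each iteration. Each has one entry $\pm1$ and some zero entries. Its remaining entries, if any, are independent and uniform on $2^{-\ell}\mathbb Z\cap(-1,1)$. Drawing them in advance for every pair $(k,\ell)$ gives (a).

A fresh vector is either some $\pm e^i$ or has a uniform entry. In the latter case,
$$
\Pr\{|\xi^Td|<\omega_0\}\le C\big(\omega_0/\min_i|\xi_i|+2^{-\ell}\big).
$$
For bounded $\ell$ only finitely many vectors occur, and none is orthogonal to $\xi$. The probability therefore tends to zero with $\omega_0$, uniformly in $\ell$. Thus (c) holds with $W=1$.

*OrthoMADS.* In the construction of [1], $J=1$ and $\ell_{\min}=-\infty$. Let $\{u_\tau\}$ be the Halton sequence in $[0,1)^n$, and put $v(u)=(2u-\mathbf 1)/\|2u-\mathbf 1\|$. At level $\ell$ and index $\tau$, the poll set consists of the columns of
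$$
\pm2^{-|\ell|}\big(\|q\|^2I-2qq^T\big),
$$
where $q=q_{\tau,\ell}$ is a nonzero integer vector within a distance $C(n)$ of $2^{|\ell|/2}v(u_\tau)$.

If $\ell_k$ is the largest level reached so far, the index is $\tau_0+\ell_k$, and we call the vectors stored. Otherwise the index is one more than the largest index used before, and we call the vectors fresh. The largest index grows by at most one per iteration. This proves (a). It also shows that the fresh polls of $W$ consecutive iterations use distinct indices from a block of $W$ consecutive integers.

For each $i$, the function $v\mapsto\xi^T(I-2vv^T)e^i$ is analytic and not identically zero on the sphere, so its zero set is null. Hence, for small $\omega'>0$, the closure $Z$ of
$$
\big\{u\in[0,1]^n:\ \min_i|\xi^T(I-2v(u)v(u)^T)e^i|\le2\omega'\big\}
$$
has volume less than $1/4$.

Let $p_1,\dots,p_n$ be the Halton bases. Divide the cube into $W=\prod_ip_i^h$ boxes with sides $p_i^{-h}$. For large $h$, at most $W/3$ of these boxes meet the compact set $Z$. By the Chinese remainder theorem, any $W$ consecutive Halton points contain exactly one point of each box.

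If $u_\tau\notin Z$ and $|\ell|$ is large, all poll vectors satisfy $|\xi^Td|\ge\omega'$. The remaining levels involve only finitely many nonzero rational vectors. So, for small $\omega_0$, we have $N_k\le W/3$ for every $k$. Since $4^{W/3}\le\frac342^W$ for $W\ge2$, condition (c) follows. ∎
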